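\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[width=16.00cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\LL{\mathcal{L}}
\def\EE{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mean}{mean}

\begin{document}

\title{The asymptotically optimal relaxation parameter for the SOR method applied to the nine-point Poisson equation on non-rectangular domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the five-point Poisson equation, Young's theory gives the optimal parameter of the Successive Over-Relaxation (SOR) method on every domain. It does not apply to the nine-point high-order compact (HOC) scheme, whose optimal parameter has been found only on rectangles, by separation of variables. In this paper we prove an asymptotic counterpart of Young's theorem for the HOC scheme with the natural row-wise ordering. To leading order in the mesh size, the spectral radius for every relaxation parameter, and hence the optimal parameter, depends on the domain only through the largest Jacobi eigenvalue, by an explicit formula. The domain is bounded and its boundary has zero area. For Dirichlet conditions imposed at the exterior grid points, the formula is proved for every ratio $\beta=\Delta x/\Delta y$ if the domain lies locally on one side of a graph over a coordinate axis. This includes all $C^1$ domains. For $5/13\le\beta^2\le25/23$, and in particular for square cells, the graph condition is not needed, and the formula also holds for the cell-assembled scheme with mixed Dirichlet, Neumann and Robin conditions and with a positive, almost everywhere continuous conductivity.
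\end{abstract}

\subsubsection*{keywords:}
Successive over-relaxation, Optimal relaxation parameter, High-order compact schemes, Non-rectangular domains, Robin boundary conditions

\section{Introduction}
\label{intro}
The efficiency of the Successive Over-Relaxation (SOR) method depends strongly on its relaxation parameter $\omega$. For consistently ordered matrices, Young \cite{young} expressed the optimal parameter by the largest eigenvalue of the Jacobi matrix. This settles the five-point Poisson equation on every domain. The nine-point, or high-order compact (HOC), scheme is in general not consistently ordered. For Stieltjes matrices, the theory of Kahan and Varga \cite{varga} gives the rate of convergence at Young's parameter only within a factor of two. Garabedian \cite{garabedian} treated general domains by formally replacing the iteration with a damped wave equation. However, separation of variables on the square, by van de Vooren and Vliegenthart \cite{vooren} and by Adams, LeVeque and Young \cite{adams}, leads to a different result for the nine-point scheme. The reason, explained in \cite{adams}, is that some rapidly oscillating eigenvectors decay more slowly than the smooth ones which the wave equation describes. Mahmoodi Darian \cite{darian} extended this calculation to unequal mesh sizes and to Neumann and Robin conditions on a rectangle. On other domains the variables do not separate. To our knowledge the optimal parameter has not been determined there, and it was not known whether the oscillating eigenvectors make it depend on the details of the shape.

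In this paper we show that, to leading order, they do not. For example, consider the classical nine-point formula with mesh size $h$ and the natural ordering on a bounded Lipschitz domain with Dirichlet conditions. If $\Lambda$ is the first Dirichlet eigenvalue of $-\nabla^2$, then
\begin{equation}
\label{e:example}
\omega_{opt}=2-2\sqrt{\frac{117}{209}\Lambda}\;h+o(h),\qquad
\rho_{opt}=1-\frac{22}{13}\sqrt{\frac{117}{209}\Lambda}\;h+o(h).
\end{equation}
The coefficients of $\sqrt\Lambda\,h$ are $1.496$ and $1.266$, whereas Garabedian's argument gives $1.442$ and $1.664$. More generally, we find the spectral radius to leading order for all $\omega\in(0,2)$. Theorem \ref{t:dirichlet} treats Dirichlet conditions for every mesh ratio, under a graph condition on the boundary. Theorem \ref{t:general} treats rough boundaries, mixed boundary conditions and discontinuous conductivities, for an interval of mesh ratios which contains $1$.

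The main new ingredients are two trigonometric inequalities which bound the decay rate of an oscillating eigenvector without computing the eigenvector. Three ideas are adapted from other subjects. The Dirichlet boundary is handled by a one-sided shift argument, as in the proof that a nonconstant Hermitian Toeplitz operator has no eigenvalues \cite{hartman}. The eigenvalue near one is obtained by the maximum principle argument of Tang and Zworski \cite{tang}. The bound for the other eigenvalues is shown to be attained by computing mean decay rates from traces, as Sj\"ostrand \cite{sjostrand} did for damped waves; we combine this with the logarithmic singularity of the density of eigenvalues at a saddle point \cite{vanhove}.

Section \ref{sec:2} describes the discretization and the SOR method. Section \ref{sec:3} gives the optimal parameter for Dirichlet conditions, and Section \ref{sec:4} for Neumann and Robin conditions. The results are summarized in Section \ref{conclusions}. The two inequalities are proved in Appendix \ref{s:app}.

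\section{Poisson equation}
\label{sec:2}
Throughout, $\Omega\subset\mathbb R^2$ is a nonempty bounded open set whose boundary has zero area. The grid points $(n_1\Delta x,n_2\Delta y)$ are indexed by $n\in\mathbb Z^2$. The ratio $\beta=\Delta x/\Delta y$ is fixed and $h=\Delta x\to0$. The letter $C$ denotes positive constants independent of $h$ and $\omega$. After division by the central coefficient, the HOC scheme \cite{darian} for $-\nabla^2u$ is
\begin{equation}
\label{e:hoc}
(Au)_n=u_n-\frac a2\sum_\pm u_{n+(\pm1,0)}-\frac b2\sum_\pm u_{n+(0,\pm1)}-\frac c4\sum_{\pm,\pm}u_{n+(\pm1,\pm1)},
\end{equation}
where
\[
a=\frac{5-\beta^2}{5(1+\beta^2)},\qquad b=\frac{5\beta^2-1}{5(1+\beta^2)},\qquad c=\frac15 .
\]
Note that $a+b+c=1$ and $a,b,c\in(-1,1)$. In the \emph{Dirichlet problem}, the unknowns are the values at the grid points in $\Omega$, and $u_n=0$ at all other points.

To include other boundary conditions, we assemble the matrix cell by cell. With the vertices of a cell in the order $00,10,01,11$, let
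\[
K=\frac14\begin{pmatrix}1&-a&-b&-c\\-a&1&-c&-b\\-b&-c&1&-a\\-c&-b&-a&1\end{pmatrix}.
\]
Choose a set of closed cells $Q$ which meet $\overline\Omega$, including all cells contained in $\Omega$. Some of their vertices may be Dirichlet points, where $u_n=0$. The other $N$ vertices carry the unknowns. Writing $u_Q$ for the four values on $Q$, we define
\begin{equation}
\label{e:cells}
u^*Au=\sum_Q\sigma_Q\,u_Q^*(K+F_Q)u_Q ,
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(A1)] $\sigma_Q$ is the value at the center of $Q$ of a fixed function $\sigma:\mathbb R^2\to(0,\infty)$ which is continuous almost everywhere.
\item[(A2)] $F_Q$ is real symmetric and $\|F_Q\|\le Ch$. The Dirichlet points and the cells with $F_Q\ne0$ lie within distance $Ch$ of $\partial\Omega$.
\item[(A3)] $A$ is positive definite and $\sum_Q\sigma_Qu_Q^*Ku_Q\le Cu^*Au$ for all $u$.
\end{itemize}
The Dirichlet problem is a special case, with $\sigma=1$ and $F_Q=0$. The eigenvalues of $K$ are $0$, with eigenvector $\mathbf 1=(1,1,1,1)^T$, and $(1-a)/2$, $(1-b)/2$, $(1-c)/2$. Therefore, for a $4\times4$ matrix $X$ and $v\in\mathbb C^4$,
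\begin{equation}
\label{e:cellbound}
|v^*Xv|\le C\|X\|\times
\begin{cases}|v|\,(v^*Kv)^{1/2}&\text{if }\mathbf 1^*X\mathbf 1=0,\\
v^*Kv&\text{if }X=X^*\text{ and }X\mathbf 1=0.\end{cases}
\end{equation}

\subsection{Point SOR method}
We use the natural row-wise ordering and write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U=L^T$. Let $\nu$ be the smallest eigenvalue of $D^{-1}A$, so that $1-\nu$ is the largest Jacobi eigenvalue. A smooth test function supported near a point of $\Omega$ at which $\sigma$ is continuous shows that $\nu\le Ch^2$. Also, $N$ is of order $h^{-2}$. With
\[
\eps=\frac{2-\omega}{\omega},\qquad S=U-L,
\]
the iteration matrix is
\begin{equation}
\label{e:sor}
\LL_\omega=(D-\omega L)^{-1}\big((1-\omega)D+\omega U\big)=(\eps D+A+S)^{-1}(\eps D-A+S).
\end{equation}
For $0<\omega<2$, its spectral radius satisfies $|\omega-1|\le\rho(\LL_\omega)<1$ \cite{varga}. We write the nonzero eigenvalues and the spectral radius as
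\[
\lambda=e^{2i\psi},\quad\psi=\phi+it,\qquad\rho(\LL_\omega)=e^{-2t_{\min}} .
\]
The eigenvalue equation is then
\[
\big[(\cos\psi+i\eps\sin\psi)D-e^{i\psi}L-e^{-i\psi}U\big]v=0 .
\]
For a real number $\gamma$, the substitution $v_n=e^{i\psi(\gamma n_1+n_2)}w_n$ turns it into
\begin{equation}
\label{e:T}
T_\gamma(\psi)w=0,\qquad T_\gamma(\psi)=P_\gamma(\psi)+i\eps\sin\psi\,D .
\end{equation}
The diagonal of $P_\gamma(\psi)$ is $\cos\psi\,D$, and its entry for a neighbor $n+d$ of $n$ is
\begin{equation}
\label{e:P}
P_\gamma(\psi)_{n,n+d}=A_{n,n+d}\,e^{i\psi\ell(d)},\qquad
\ell(d)=\begin{cases}(\gamma-1)d_1&d_2=0,\\ \gamma d_1&d_2\neq0.\end{cases}
\end{equation}
Since $\ell$ is odd, $P_\gamma(\psi)$ is Hermitian for real $\psi$. Null vectors are always normalized by $w^*Dw=1$, and we write $\EE=w^*Aw\ge\nu$.

\section{Optimal relaxation parameter}
\label{sec:3}
The departure of the scheme from Young's theory is measured by the number
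\[
\theta=\frac{ac}{a+c-ac}=\frac{5-\beta^2}{25+\beta^2}.
\]
Let $\tau=1+\theta$ and
\begin{equation}
\label{e:Y}
t_0=\tau\left(\eps-\re\sqrt{\eps^2-2\nu/\tau}\right),\qquad
Y=\min\big\{t_0,\;(1-|\theta|)\,\eps\big\}.
\end{equation}
The first entry of the minimum is the rate given by Garabedian's argument.

We say that $\Omega$ satisfies the \emph{graph condition} if each boundary point has an open neighborhood $V$ and a direction $d\in\{(\pm1,0),(0,\pm1)\}$ such that
\begin{equation}
\label{e:graph}
z\in\Omega\cap V,\quad r>0,\quad z+rd\in V\quad\Longrightarrow\quad z+rd\in\Omega .
\end{equation}
This holds for all $C^1$ domains. It also holds for all polygons with interior angles in $[\pi/2,3\pi/2]$, because a closed sector of opening at least $\pi/2$ contains a coordinate direction.

\begin{theorem}
\label{t:dirichlet}
Consider the Dirichlet problem with any $\beta>0$, and let $\Omega$ satisfy the graph condition. Then, as $h\to0$,
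\begin{equation}
\label{e:main}
\rho(\LL_\omega)=1-2Y+o(\sqrt\nu)\qquad\text{uniformly for }0<\omega<2 .
\end{equation}
Every minimizer of the spectral radius satisfies
\begin{equation}
\label{e:opt}
\omega_{opt}=\frac2{1+\eps_{opt}}+o(\sqrt\nu),\qquad
\rho_{opt}=1-2(1-|\theta|)\,\eps_{opt}+o(\sqrt\nu),
\end{equation}
where
\begin{equation}
\label{e:epsopt}
\eps_{opt}^2=\frac{2(1+\theta)\,\nu}{(1-\theta)(1+3\theta)}\quad\text{if }\theta\ge0,\qquad
\eps_{opt}^2=\frac{2\nu}{1+\theta}\quad\text{if }\theta\le0 .
\end{equation}
If $\Omega$ is also Lipschitz, then $\nu=\dfrac{3\Lambda h^2}{5(1+\beta^2)}+o(h^2)$.
\end{theorem}

In the proof we consider sequences $h\to0$, along which $\omega\in(0,2)$ may vary, and pass to subsequences when needed. Lemmas \ref{l:exist}, \ref{l:low} and \ref{l:saddle} hold for all matrices \eqref{e:cells} with (A1)--(A3). Only Lemma \ref{l:dirichlet} uses the type and the shape of the boundary.

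\subsection{Eigenvalues near one}
In this subsection we take $\gamma=a/(a+c)$. Then
\[
a(\gamma-1)+c\gamma=0,\qquad 1-a(\gamma-1)^2-c\gamma^2=1/\tau .
\]
The contribution of $K$ to $P_\gamma(\psi)$ on one cell has an expansion $K+\psi K_1+\psi^2K_2+O(|\psi|^3)$ with Hermitian coefficients. By \eqref{e:P}, the two identities say that $K_1\mathbf 1=0$ and $(K_2+I/(8\tau))\mathbf 1=0$. The contribution of $F_Q$ is $F_Q+i\psi X_Q+O(h|\psi|^2)$, where $X_Q$ is real antisymmetric and $\|X_Q\|\le Ch$. We apply \eqref{e:cellbound}, sum over the cells and use (A3). For $|\psi|\le1$ and all $v$, this gives
\begin{equation}
\label{e:E}
P_\gamma(\psi)=A-\frac{\psi^2}{2\tau}D+E(\psi),\qquad
|v^*E(\psi)v|\le C(|\psi|+h)\big(v^*Av+|\psi|^2v^*Dv\big),
\end{equation}
where $E$ is analytic, and Hermitian for real $\psi$. Hence
\begin{equation}
\label{e:Tlow}
T_\gamma(\psi)=A-\Phi(\psi)D+E(\psi)+i\eps(\sin\psi-\psi)D,\qquad
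\Phi(\psi)=\frac{\psi^2}{2\tau}-i\eps\psi .
\end{equation}
The equation $\Phi(\psi)=\nu$ has the root $\psi_0=i\tau(\eps-\sqrt{\eps^2-2\nu/\tau})$, with $\im\psi_0=t_0$. It is a root of smallest modulus, so
\begin{equation}
\label{e:psi0}
|\psi_0|^2\le2\tau\nu,\qquad\eps|\psi_0|\le2\nu .
\end{equation}
Since $\LL_\omega$ is not normal in general, the existence of an eigenvalue near this root requires a proof.

\begin{lemma}
\label{l:exist}
$t_{\min}\le t_0+o(\sqrt\nu)$.
\end{lemma}

\begin{proof}
By \eqref{e:E}--\eqref{e:psi0}, $\nu D\le A$ and $\nu\le Ch^2$, we have for $|\zeta-1|\le1$
\[
\widetilde T(\zeta):=A^{-1/2}T_\gamma(\psi_0\zeta)A^{-1/2}=I-z(\zeta)Z+\widetilde E(\zeta),\qquad\|\widetilde E(\zeta)\|\le Ch .
\]
Here $Z=\nu A^{-1/2}DA^{-1/2}$ is positive definite with largest eigenvalue $1$, and $z(\zeta)=k\zeta^2+(1-k)\zeta$ with $k=\psi_0^2/(2\tau\nu)$. Since $|k|\le1$, we may assume that $z$ converges to a nonconstant polynomial $z_\infty$. Note that
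\begin{equation}
\label{e:res}
\|(I-zZ)^{-1}\|\le|z|/|\im z| .
\end{equation}
Fix an arbitrarily small $r>0$ such that $z_\infty\ne1$ on $|\zeta-1|=r$. It is enough to show that $\det\widetilde T$ has a zero in $|\zeta-1|<2r$ for small $h$. Suppose that this fails along a subsequence.

As $\|\widetilde T\|\le C$, the function $N\log C-\log|\det\widetilde T|$ is nonnegative and harmonic in that disc. By \eqref{e:res}, it is $O(N)$ at a fixed point where $\im z_\infty\neq0$. By Harnack's inequality it is $O(N)$ on $|\zeta-1|\le r$. On this smaller disc we therefore have
\[
\|\widetilde T^{-1}\|\le\|\widetilde T\|^{N-1}/|\det\widetilde T|\le e^{CN}.
\]
Let $v_0$ be a unit vector with $Zv_0=v_0$. For a large constant $C_1$, put $\delta=C_1h$ and
\[
f(\zeta)=v_0^*\widetilde T(\zeta)^{-1}\widetilde E(\zeta)v_0\;\exp\Big(-\cosh\frac{z(\zeta)-1}{\delta}\Big).
\]
We consider $f$ on the open set $\{|\zeta-1|<r,\ |\im z(\zeta)|<\delta\}$, which contains $1$. On its closure the real part of the hyperbolic cosine is at least $\frac12\cosh((\re z-1)/\delta)$. On the part of the boundary where $|\im z|=\delta$, \eqref{e:res} gives $\|\widetilde T^{-1}\widetilde E\|\le\frac14$ if $C_1$ is large, and so $|f|\le\frac14$. On the rest of the boundary, $|\re z-1|\ge1/C$, and so $|f|\le\exp(Ch^{-2}-\frac14e^{1/(Ch)})\to0$. However, $\widetilde T(1)v_0=\widetilde E(1)v_0$, which gives $f(1)=e^{-1}>\frac14$. This contradicts the maximum principle.
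\end{proof}

\begin{lemma}
\label{l:low}
Suppose that $\eps/\sqrt\nu$ has a finite positive limit. A sequence of eigenvalues with $t=O(\eps)$ and $0\le\phi\to0$ satisfies $t\ge t_0-o(\sqrt\nu)$.
\end{lemma}

\begin{proof}
We use $w^*T_\gamma(\psi)w=0$ together with \eqref{e:E} and \eqref{e:Tlow}. First let $\phi=O(\eps)$. Then $\EE=O(\nu)$ and $\Phi(\psi)=\EE+o(\nu)$. Thus $\psi$ is within $o(\sqrt\nu)$ of one of the numbers $i\tau(\eps\pm\sqrt{\eps^2-2\EE/\tau})$. Their imaginary parts are at least $t_0$, because $\EE\ge\nu$.

Now let $\eps/\phi\to0$. Then $\EE=O(\phi^2)$. The analytic function $\chi\mapsto w^*E(\chi)w$ is $o(\phi^2)$ on $|\chi|\le2\phi$ and is real at $\chi=\phi$. By Cauchy's estimate, its imaginary part at $\psi$ is $o(\phi t)$. Therefore $\im\Phi(\psi)=\phi(t/\tau-\eps)=o(\phi\eps)$, that is, $t=\tau\eps+o(\eps)$. Finally, $\tau\eps\ge t_0$.
\end{proof}

\subsection{Eigenvalues away from one}
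From now on we write $x=\cos\phi$ and $s=\sin\phi$. For $\xi\in\mathbb R$ and $q\in[-1,1]$, let
\begin{equation}
\label{e:H}
H(\phi,\xi,q)=x-a\cos(\xi-\phi)-qB,\qquad B=b+c\cos\xi .
\end{equation}
For $\omega=2$, the equation $H=0$ relates the eigenvalue $e^{2i\phi}$ of a plane wave to its wave numbers, as we shall see in \eqref{e:disp}. Define $\phi_*\in(0,\pi)$ by
\[
x_*=\cos\phi_*=2(1-a)(1-c)-1,\qquad s_*=\sin\phi_* ,
\]
and define three constants by
\begin{equation}
\label{e:g}
\begin{aligned}
R&=a+c-2ac,&g_1&=\frac{c+ax_*}R,&g_2&=\frac{a+cx_*}R&&\text{if }\theta>0,\\
R&=-(a+c),&g_1&=-1,&g_2&=-1&&\text{if }\theta\le0 .
\end{aligned}
\end{equation}
Expansion gives
\begin{equation}
\label{e:disc}
(x\mp b)^2-|ae^{-i\phi}\pm c|^2=(x\mp1)(x\mp x_*).
\end{equation}
For $\theta>0$ we have $b-x_*=R>0$, and hence $R=|ae^{-i\phi_*}+c|$. In both cases of \eqref{e:g},
\begin{equation}
\label{e:kappa}
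cg_1+ag_2=R,\qquad\kappa:=\frac{ac}R\ge0,\qquad\frac1{1+\kappa}=1-|\theta| .
\end{equation}
The first of our two inequalities concerns the function
\[
G(\phi,\xi,q)=s-g_1\sin(\xi-\phi)+g_2\,q\sin\xi .
\]
It is proved in Appendix \ref{s:app}, for every $\beta$, that
\begin{equation}
\label{e:ineq1}
0<\phi<\pi,\quad|q|\le1,\quad H(\phi,\xi,q)=0\qquad\Longrightarrow\qquad G(\phi,\xi,q)\ge0 .
\end{equation}

Consider a sequence of eigenvalues with
\begin{equation}
\label{e:high}
\eps\to0,\qquad t=O(\eps),\qquad0<\phi\le\pi/2,\qquad\phi\to\phi_\infty>0 .
\end{equation}
We now take $\gamma=ag_2/R$ in \eqref{e:T}, so that $1-\gamma=cg_1/R$, and put $\tilde w_n=e^{i\gamma\phi n_1}w_n$. On each cell let $u_k^q=(\tilde w_{k0}+q\tilde w_{k1})/\sqrt2$, for $k=0,1$ and $q=\pm1$. For a function $f=f_0(q)+\re(f_1(q)e^{i\xi})$, with $f_0,f_1$ affine and $f_0$ real, we define
\begin{equation}
\label{e:bracket}
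\langle f\rangle=\frac14\sum_Q\sigma_Q\sum_{q=\pm1}\Big[f_0(q)\big(|u_0^q|^2+|u_1^q|^2\big)+2\re\big(f_1(q)\,\overline{u_0^q}\,u_1^q\big)\Big].
\end{equation}
In particular, $\langle1\rangle=1+O(h)$. By \eqref{e:P}, for real $\chi$,
\[
w^*P_\gamma(\chi)w=\big\langle\cos\chi-bq-a\cos\big(\xi-\chi+\gamma(\chi-\phi)\big)-cq\cos\big(\xi+\gamma(\chi-\phi)\big)\big\rangle+O(h).
\]
The last term comes from the $F_Q$, and its derivative is also $O(h)$. At $\chi=\phi$, the function in the angle brackets equals $H$, and its derivative with respect to $\chi$ equals $\kappa G-(1+\kappa)s$. The left-hand side is real for real $\chi$ and is an entire function, bounded on bounded sets uniformly in $h$. Therefore the imaginary part of $w^*T_\gamma(\phi+it)w=0$ is
\[
t\big[(1+\kappa)s-\kappa\langle G\rangle\big]=\eps s+o(\eps).
\]
In view of \eqref{e:kappa}, we conclude that
\begin{equation}
\label{e:reduce}
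\theta=0\quad\text{or}\quad\liminf\langle G\rangle\ge0\qquad\Longrightarrow\qquad t\ge(1-|\theta|)\,\eps-o(\eps).
\end{equation}
Inequality \eqref{e:ineq1} cannot be applied at once. An eigenvector could concentrate at the boundary, and then it need not consist of plane waves with $H=0$.

\begin{lemma}
\label{l:dirichlet}
In the setting of Theorem \ref{t:dirichlet}, if $\theta\ne0$ and \eqref{e:high} holds, then $\liminf\langle G\rangle\ge0$.
\end{lemma}

\begin{proof}
Extend $\tilde w$ by zero to $\mathbb Z^2$. Let $\mathsf H$ and $\mathsf G$ be the convolution operators with symbols $H(\phi_\infty,\xi,\cos\eta)$ and $G(\phi_\infty,\xi,\cos\eta)$. Since $\sigma=1$, \eqref{e:bracket} gives $\langle G\rangle=\tilde w^*\mathsf G\tilde w+o(1)$. By \eqref{e:T}, the restriction of $\mathsf H\tilde w$ to the grid points of $\Omega$ has $\ell^2$ norm $o(1)$.

Cover $\overline\Omega$ by finitely many open sets $V_j$ with property \eqref{e:graph}; for subsets of $\Omega$ this property is trivial. Choose real functions $\chi_j\in C_c^\infty(V_j)$ with $\sum_j\chi_j^2=1$ on $\overline\Omega$, and let $v_j=\chi_j\tilde w$. The commutators of $\chi_j$ with $\mathsf G$ and $\mathsf H$ have norm $O(h)$. Hence $\langle G\rangle=\sum_jv_j^*\mathsf Gv_j+o(1)$, and $\mathsf Hv_j$ has norm $o(1)$ on $\Omega$.

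Fix $j$, and let $\hat v_j$ be the Fourier series of $v_j$. Along a subsequence, $(2\pi)^{-2}|\hat v_j|^2d\xi\,d\eta$ converges weakly to a finite positive measure $\mu$ on the torus. We have to show that $\int G\,d\mu\ge0$. Let $d$ be the direction belonging to $V_j$. For fixed $k\ge0$ and small $h$, the translate of $v_j$ by $k$ grid steps in direction $d$ is still supported in $\Omega$. Its inner product with $\mathsf Hv_j$ thus tends to zero. Since $H\mu$ is a real measure, complex conjugation supplies the opposite sign of $k$, and
\[
\int e^{ik(d_1\xi+d_2\eta)}H\,d\mu=0\qquad\text{for all }k\in\mathbb Z .
\]

If $d$ is horizontal, the conditional mean of $H$ given $\xi$ is therefore zero. Let $\bar q(\xi)\in[-1,1]$ be the conditional mean of $\cos\eta$. As $H$ and $G$ are affine in $q$, we have $H(\phi_\infty,\xi,\bar q)=0$, and the conditional mean of $G$ is $G(\phi_\infty,\xi,\bar q)\ge0$ by \eqref{e:ineq1}.

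If $d$ is vertical, we condition on $\eta$ instead. Both $H$ and $G$ are real affine functions of $e^{i\xi}$. The conditional mean $z$ of $e^{i\xi}$ lies in the closed unit disc and satisfies
\[
\re\big((ae^{-i\phi_\infty}+cq)z\big)=\cos\phi_\infty-bq,\qquad q=\cos\eta .
\]
This is the equation of a line, because $a\sin\phi_\infty\ne0$. By \eqref{e:ineq1}, $G\ge0$ where the line meets the unit circle, and hence on the whole chord. Again the conditional mean of $G$ is nonnegative.
\end{proof}

\subsection{Eigenvalues near the saddle point}
For $\theta\le0$ we have $Y=t_0$, and Lemma \ref{l:exist} shows that this rate is attained. For $\theta>0$ we also need the following lemma.

\begin{lemma}
\label{l:saddle}
If $\theta>0$ and $\eps\to0$, then $t_{\min}\le(1-\theta)\eps+o(\eps)$.
\end{lemma}

\begin{proof}
Let $\lambda_j=e^{2i(\phi_j+it_j)}$, $1\le j\le N$, be the eigenvalues with their multiplicities. From $\det\LL_\omega=(1-\omega)^N$ we obtain
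\begin{equation}
\label{e:det}
\sum_jt_j=N\eps\,(1+o(1)).
\end{equation}

\emph{Step 1: $\max_jt_j\to0$.} Otherwise there are eigenvalues for which $z=(1+\lambda)/(1-\lambda)$ is bounded and $\re z\ge1/C$. By \eqref{e:sor}, $(zA-S-\eps D)v=0$. Substitute $v_n=e^{-m\eps n_2}w_n$ with $m=2/(b+c)$. The diagonal of the transformed matrix is $(z-\eps)D$, and its other entries are
\[
(z+\sgn d)\,A_{n,n+d}\,e^{-m\eps d_2},
\]
where $\sgn d=1$ if $n+d$ follows $n$ in the ordering, and $\sgn d=-1$ otherwise. We expand in $\eps$ and note that $d_2\sgn d=|d_2|$. On a cell, the matrix $(d_2K_{n,n+d})$ is antisymmetric, and the symmetric matrix $(-|d_2|K_{n,n+d})$ has row sums $(b+c)/4$. By \eqref{e:cellbound}, the real part of the quadratic form at $w$ is
\[
0=\EE\re z+\big(m(b+c)-1\big)\eps+O\big(\eps(\sqrt\EE+h+\eps)\big)\ge\eps-C\eps(h+\eps).
\]
This is a contradiction.

\emph{Step 2: the traces.} On the infinite grid, $A$ and $S$ have the symbols $\hat A$ and $i\hat S$, where
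\[
\hat A=1-a\cos\xi-B\cos\eta,\qquad\hat S=a\sin\xi+B\sin\eta .
\]
Put
\[
\hat\lambda_\eps=\frac{\eps-\hat A+i\hat S}{\eps+\hat A+i\hat S},\qquad
\hat\lambda_0=e^{2i\hat\phi}\quad(0<\hat\phi<\pi),\qquad
r=\re\frac1{\hat A+i\hat S}=\frac{\sin^2\hat\phi}{\hat A}.
\]
On $[-\pi,\pi]^2$ we have $\hat A\ge(\xi^2+\eta^2)/C$, and $\hat S$ has a nonzero gradient at the origin. Hence $1/|\hat A+i\hat S|$ is integrable. We write $\mean$ for the average over the torus. We claim that, for every integer $k$,
\begin{equation}
\label{e:traces}
\frac1N\sum_je^{2ik\phi_j}\to\mean\big(e^{2ik\hat\phi}\big),\qquad
\frac1{N\eps}\sum_jt_je^{2ik\phi_j}\to\mean\big(r\,e^{2ik\hat\phi}\big).
\end{equation}
We have $\hat A+i\hat S=1-ae^{-i\xi}-Be^{-i\eta}$. The mean of $(\eps+\hat A+i\hat S)^{-1}$ is therefore $(1+\eps)^{-1}$, for large $\eps$ by the geometric series and for all $\eps>0$ by analyticity. Dominated convergence gives $\mean(r)=1$, so the case $k=0$ follows from \eqref{e:det}. By conjugation it remains to treat $k\ge1$.

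Insert the expansion
\[
\LL_\omega=\sum_{l\ge0}(\omega D^{-1}L)^l\big((1-\omega)I+\omega D^{-1}U\big)
\]
into a diagonal entry of $\LL_\omega^k$. This gives a sum over closed walks with at most $k$ steps from $U$. Such a step raises $n_1+2n_2$ by at most $3$, while a step from $L$ lowers it by at least $1$. The walks thus have at most $4k$ steps. Hence the entry is a polynomial in $\omega$ of bounded degree with bounded coefficients, which depends only on the entries of $D^{-1}A$ within $4k$ steps. By (A1), (A2) and the zero area of $\partial\Omega$, these entries tend to those of \eqref{e:hoc} at all but $o(N)$ points. It follows that $N^{-1}\tr\LL_\omega^k$ converges, coefficient by coefficient, to the corresponding polynomial for the infinite grid. Regarded as a function of $\eps$, this polynomial is
\[
\pi_k(\eps)=\mean\big(\hat\lambda_\eps^k\big),\qquad\eps>0,
\]
again by the geometric series and analyticity. Since $|\hat\lambda_\eps|\le1$ and $|\partial_\eps\hat\lambda_\eps|\le2r$, with $\partial_\eps\hat\lambda_\eps=-2r\hat\lambda_0$ at $\eps=0$, dominated convergence gives
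\[
\pi_k(0)=\mean\big(e^{2ik\hat\phi}\big),\qquad\pi_k'(0)=-2k\mean\big(r\,e^{2ik\hat\phi}\big).
\]
The first limit in \eqref{e:traces} now follows from Step 1.

Write $\LL(\eps)$ for the matrix \eqref{e:sor}, also for small negative $\eps$. Its second form shows that $\LL(-\eps)^T$ is similar to $\LL(\eps)^{-1}$. The spectrum is invariant under conjugation, so
\[
2\sum_je^{2ik\phi_j}\sinh(2kt_j)=\tr\LL(-\eps)^k-\tr\LL(\eps)^k=-2N\eps\big(\pi_k'(0)+o(1)\big).
\]
By Step 1 and \eqref{e:det}, replacing $\sinh(2kt_j)$ by $2kt_j$ changes the sum by $o(N\eps)$. This proves \eqref{e:traces}.

\emph{Step 3: the logarithmic singularity.} Suppose that, along a subsequence, $t_j\ge\alpha\eps$ for all $j$, with a constant $\alpha>1-\theta$. By \eqref{e:traces} and uniform approximation,
\begin{equation}
\label{e:positive}
\mean\big((r-\alpha)f(\hat\phi)\big)\ge0\qquad\text{for all continuous $\pi$-periodic }f\ge0 .
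\end{equation}
For fixed $\xi\ne0$ with $B\neq0$, we change the variable from $\eta$ to $\phi=\hat\phi$. They are related by
\begin{equation}
\label{e:disp}
\hat Ax-\hat Ss=H\big(\phi,\xi,\cos(\eta-\phi)\big)=0 .
\end{equation}
Let $H_\pm=H(\phi,\xi,\pm1)$ and
\[
W=B^2-\big(x-a\cos(\xi-\phi)\big)^2=-H_+H_-,\qquad J=s+a\sin(\xi-\phi).
\]
Equation \eqref{e:disp} has no solution $\eta$ if $W<0$. If $W>0$ it has two, with $B\sin(\eta-\phi)=\pm\sqrt W$. Differentiating the two expressions in \eqref{e:disp} gives $\hat A/s=J\pm\sqrt W$ and $|d\eta/d\phi|=\hat A/(s\sqrt W)$. Adding the two solutions, we see that \eqref{e:positive} means
\begin{equation}
\label{e:density}
\int_{\{\xi:\,W>0\}}\frac{s-\alpha J}{\sqrt W}\,d\xi\ge0\qquad\text{for almost every }\phi\in(0,\pi).
\end{equation}

At $\phi=\phi_*$ we have $H_+=-R\,(1-\cos(\xi-\xi_*))$, where $e^{i\xi_*}=-(ae^{i\phi_*}+c)/R$. At $\xi_*$, using $c=1/5$,
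\begin{equation}
\label{e:saddle}
H_-=2(b-cg_1)=\frac{2(1-a)(3+7a)}{5(1+3a)}>0 .
\end{equation}
Thus $W(\phi_*,\cdot)$ has a double zero at $\xi_*$ and is positive on both sides of it. By \eqref{e:disc}, its other zeros are simple unless $x_*=0$. In that case there is just one more zero, a double one, at $e^{i\xi}=(ae^{i\phi_*}-c)/R$. At each double zero, $\sin(\xi-\phi_*)=cs_*/R$. There $J=(1+\kappa)s_*=s_*/(1-\theta)$, and so $s_*-\alpha J<0$.

Now let $\phi\to\phi_*$. By Fatou's lemma, the part of the integral \eqref{e:density} over small fixed neighborhoods of the double zeros tends to $-\infty$. The remaining part stays bounded, since it meets only simple zeros. This contradicts \eqref{e:density}.
\end{proof}

\subsection{Proof of Theorem \ref{t:dirichlet}}
\label{sec:proof}
Since $Y=O(\sqrt\nu)$, formula \eqref{e:main} is equivalent to $t_{\min}=Y+o(\sqrt\nu)$. It is enough to prove this along sequences for which $\eps/\sqrt\nu$ has a limit in $[0,\infty]$. If the limit is $0$ or $\infty$, then $0\le Y\le t_0\le\min(\tau\eps,2\nu/\eps)=o(\sqrt\nu)$, and the claim follows from Lemma \ref{l:exist} and $t_{\min}>0$.

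Otherwise, Lemmas \ref{l:exist} and \ref{l:saddle} give $t_{\min}\le Y+o(\sqrt\nu)$. In particular $t_{\min}=O(\eps)$. Choose an eigenvalue with $t=t_{\min}$. By conjugation we may take $0\le\phi\le\pi/2$, and we may assume that $\phi$ converges. If the limit is zero we use Lemma \ref{l:low}, and if it is positive we use \eqref{e:reduce} and Lemma \ref{l:dirichlet}. In both cases $t_{\min}\ge Y-o(\sqrt\nu)$. This proves \eqref{e:main}.

The quotient $Y/\sqrt\nu$ is a fixed continuous function of $\eps/\sqrt\nu$, which tends to zero at $0$ and at $\infty$. The function $t_0$ equals $\tau\eps$ for $\eps^2\le2\nu/\tau$ and decreases strictly afterwards. For $\theta\le0$, the unique maximum of $Y$ is therefore at $\eps^2=2\nu/\tau$. For $\theta>0$ it is at the point where $t_0=(1-\theta)\eps$, that is, where $(\tau^2-4\theta^2)\eps^2=2\tau\nu$. This gives \eqref{e:epsopt}, and \eqref{e:opt} follows from the uniformity in \eqref{e:main}.

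The last statement is the standard convergence of the lowest discrete eigenvalue, and does not use the graph condition. Indeed, $\hat A=\frac12(a+c)(\xi^2+\beta^2\eta^2)+O(\xi^4+\eta^4)$. Test functions in $C_c^\infty(\Omega)$ give $\limsup\nu/h^2\le\frac12(a+c)\Lambda$. The bilinear interpolants of the lowest eigenvectors, normalized in $L^2$, are bounded in $H^1(\mathbb R^2)$. Their limits are supported in $\overline\Omega$ and so belong to $H_0^1(\Omega)$ if $\Omega$ is Lipschitz. Fatou's lemma in Fourier space then gives the opposite inequality. \qed

\medskip
On the unit square, $\Lambda=2\pi^2$. Then \eqref{e:opt} reduces to the first-order formula of \cite{darian}, and for $\beta=1$ to the values $\omega_{opt}\approx2-2.116\pi h$ and $\rho_{opt}\approx1-1.79\pi h$ of \cite{adams}.

\section{Neumann and Robin boundary conditions}
\label{sec:4}
The form \eqref{e:cells} discretizes $-\nabla\cdot(\sigma\nabla u)$ on the union of the chosen cells. A part of the boundary without Dirichlet points and with $F_Q=0$ carries the Neumann condition. On a rectangle with $\sigma=1$, this is the ghost-node treatment of \cite{darian} up to a scaling of the rows, which does not change $\LL_\omega$. A Robin condition $\partial u/\partial n+\alpha u=0$, with bounded $\alpha\ge0$, adds the boundary integral of $\sigma\alpha|u|^2$. It gives positive semidefinite matrices $F_Q=O(h)$, so the inequality in (A3) holds. Robin coefficients of the other sign are allowed as long as (A3) is satisfied. The singular pure Neumann problem is excluded.

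The shift argument of Lemma \ref{l:dirichlet} is not available in this generality. We replace it by a stronger form of \eqref{e:ineq1}, which can be used on each cell separately. It is proved in Appendix \ref{s:app} that, if $5/13\le\beta^2\le25/23$, then for every $\phi\in(0,\pi/2]$ there is a number $m$ with $0\le m\le2/\sin\phi$ such that
\begin{equation}
\label{e:ineq2}
G(\phi,\xi,q)+mH(\phi,\xi,q)\ge0\qquad\text{for all }\xi\text{ and }q=\pm1 .
\end{equation}

\begin{theorem}
\label{t:general}
Let $5/13\le\beta^2\le25/23$, and let $\Omega$ be any nonempty bounded open set whose boundary has zero area. Then \eqref{e:main}, \eqref{e:opt} and \eqref{e:epsopt} hold for every family of matrices \eqref{e:cells} which satisfies (A1)--(A3).
\end{theorem}

\begin{proof}
Only Lemma \ref{l:dirichlet} has to be replaced in Section \ref{sec:proof}. Assume \eqref{e:high} and write $G+mH=f_0(q)+\re(f_1(q)e^{i\xi})$. By \eqref{e:ineq2}, $|f_1(q)|\le f_0(q)$ for $q=\pm1$. Every term of \eqref{e:bracket} is then nonnegative, so $\langle G\rangle\ge-m\langle H\rangle$. Moreover, \eqref{e:T} gives
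\[
\langle H\rangle=w^*P_\gamma(\phi)w+O(h)=O(\eps+h).
\]
Since $m$ is bounded, $\liminf\langle G\rangle\ge0$.
\end{proof}

For the Dirichlet problem with $\beta=1$ on a Lipschitz domain, $\theta=2/13$ and $\nu=\frac3{10}\Lambda h^2+o(h^2)$, which gives \eqref{e:example}. By interchanging the axes, Theorem \ref{t:general} also applies to the column-wise ordering for $23/25\le\beta^2\le13/5$, with $\beta$ replaced by $1/\beta$ in $\theta$.

\section{Conclusions}
\label{conclusions}
We determined, to leading order, the spectral radius and the optimal parameter of the point SOR method for the HOC scheme without separating the variables. As in Young's theory, the domain, the boundary conditions and the conductivity enter only through the largest Jacobi eigenvalue $1-\nu$. This was proved for Dirichlet conditions and every mesh ratio under the graph condition, and for the general problem \eqref{e:cells} when $5/13\le\beta^2\le25/23$. Outside this interval, we do not know whether the formula remains true for all Neumann and Robin boundaries, or for Dirichlet boundaries which violate the graph condition. Table \ref{t:summary} gives the results in terms of $\beta$.

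\begin{table}[h]
\centering
\caption{Optimal parameter $\omega_{opt}=2/(1+\eps_{opt})$ and spectral radius, up to $o(\sqrt\nu)$, under the assumptions of Theorem \ref{t:dirichlet} or Theorem \ref{t:general}.}
\label{t:summary}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|c|}\hline
mesh ratio&$\eps_{opt}^2$&$1-\rho_{opt}$\\\hline
$\beta=1$&$\dfrac{390}{209}\,\nu$&$\dfrac{22}{13}\,\eps_{opt}$\\\hline
$\beta^2\le5$&$\dfrac{15(25+\beta^2)}{(10+\beta^2)(20-\beta^2)}\,\nu$&$\dfrac{4(10+\beta^2)}{25+\beta^2}\,\eps_{opt}$\\\hline
$\beta^2\ge5$&$\dfrac{25+\beta^2}{15}\,\nu$&$\dfrac{60}{25+\beta^2}\,\eps_{opt}$\\\hline
\end{tabular}
\end{table}

\appendix
\section{Proof of inequalities \eqref{e:ineq1} and \eqref{e:ineq2}}
\label{s:app}
For $\theta>0$, definition \eqref{e:g} gives
\begin{align*}
1+g_1&=\frac{2(1-a)(a+c-ac)}R,&1-g_1&=\frac{2a^2(1-c)}R,\\
1+g_2&=\frac{2(1-c)(a+c-ac)}R,&1-g_2&=\frac{2c^2(1-a)}R,
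\end{align*}
and $g_1+g_2=(a+c)(1+x_*)/R$. Put $k=(1-c)(a+c)>0$. Then $|g_1|\le1$ and
\begin{equation}
\label{e:id}
(1-a)(1+g_2)=(1-c)(1+g_1),\qquad(1+g_2)\big[k(1-g_2)-c^2(g_1+g_2)\big]=0 .
\end{equation}
These relations also hold for $\theta\le0$, where $g_1=g_2=-1$.

\subsection*{Inequality \eqref{e:ineq1}}
Let $p=\cos\xi$. If $p=1$, then $G=(1+g_1)s\ge0$, so assume $p<1$. We use the form $[u,v]=u_1v_1+u_2v_2-u_3v_3$ on $\mathbb R^3$. With
\[
\mathbf x=(x,s,q),\quad\mathbf h=(1-ap,\,-a\sin\xi,\,B),\quad\mathbf g=(-g_1\sin\xi,\,1+g_1p,\,-g_2\sin\xi),
\]
we have $H=[\mathbf h,\mathbf x]$, $G=[\mathbf g,\mathbf x]$ and $[\mathbf x,\mathbf x]\ge0$. Expanding, and using the first identity of \eqref{e:id} in the last line, we find
\begin{align*}
[\mathbf h,\mathbf h]&=(1-p)\big(2k+c^2(1+p)\big)>0,\\
[\mathbf g,\mathbf g]&=(p+g_1)^2+(1-p^2)(1-g_2^2),\\
[\mathbf g,\mathbf h]&=(g_2B-a-g_1)\sin\xi=-c\big(p+g_1+(1+g_2)(1-p)\big)\sin\xi .
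\end{align*}
Therefore
\begin{align*}
[\mathbf g,\mathbf g][\mathbf h,\mathbf h]-[\mathbf g,\mathbf h]^2
&=2k(1-p)(p+g_1)^2\\
&\quad+2(1-p^2)(1-p)(1+g_2)\big[k(1-g_2)-c^2(g_1+g_2)\big],
\end{align*}
and the last term vanishes by \eqref{e:id}. For $p\ne-g_1$, the form is thus positive definite on the plane spanned by $\mathbf g$ and $\mathbf h$, and negative definite on its orthogonal complement. Since $[\mathbf x,\mathbf x]\ge0$, the functions $G$ and $H$ cannot vanish together.

It remains to find the sign. We have $1-ap>|B|$. Indeed, $1-ap-B=(a+c)(1-p)$, while $1-ap+B$ is affine in $p$ with the positive values $2(1-a)$ and $2(1-c)$ at $p=\pm1$. For fixed $\xi$ and $q$, the line $H=0$ in the $(x,s)$-plane therefore strictly separates $(1,0)$ from $(-1,0)$. Hence $H=0$ has exactly one solution $\phi\in(0,\pi)$, and it is continuous in $(\xi,q)$. At $q=0$, the vector $(x,s)$ is a positive multiple of $(a\sin\xi,1-ap)$, and $G$ is a positive multiple of
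\[
1-ag_1+(g_1-a)p .
\]
This is nonnegative, because its values at $p=\pm1$ are $(1\pm g_1)(1\mp a)$. For $p\ne-g_1$, the function $G$ does not vanish as $q$ varies along the solution, so it stays positive. The case $p=-g_1$ follows by continuity in $\xi$.

\subsection*{Inequality \eqref{e:ineq2}}
The range of $\beta$ corresponds to $3/8\le a\le2/3$. Thus $\theta>0$ and $x_*=(3-8a)/5\le0$. Let
\[
M=\frac{(a+c)^2(1+x_*)}{R^2}=\frac{8(1-a)(1+5a)^2}{5(1+3a)^2}.
\]
The logarithmic derivative of $M$ is $4/((1+5a)(1+3a))-1/(1-a)$, which is negative on this interval. The number $s_*$ also decreases with $a$. At $a=3/8$ we have $M=(23/17)^2<2$. At $a=2/3$ we have $M=1352/1215>1.11$ and $s_*=\sqrt{176}/15>0.88$. Consequently,
\begin{equation}
\label{e:M}
\frac2{1+s_*}<M<2 .
\end{equation}

Write $G+mH=f_0+\re(f_1e^{i\xi})$, where
\[
f_0=s+m(x-bq),\qquad f_1=(ig_1-ma)e^{-i\phi}-q(ig_2+mc).
\]
We need $f_0\ge|f_1|$ for $q=\pm1$. Put $X=qx$. By \eqref{e:disc}, $cg_1+ag_2=R$ and $b-R=x_*$,
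\[
f_0^2-|f_1|^2=m^2(X-1)(X-x_*)+2mqs(X-x_*)+\big[(1-g_1^2)(1-g_2^2)-(X-g_1g_2)^2\big].
\]
The square bracket vanishes at $X=x_*$, since
\[
R^2(1-g_1^2)=a^2s_*^2,\qquad R^2(1-g_2^2)=c^2s_*^2,\qquad R^2(g_1g_2-x_*)=ac\,s_*^2 .
\]
At $X=-1$ it equals $-(g_1+g_2)^2=-(1+x_*)M$. Hence it is $(X-x_*)(M-1-X)$, and
\[
f_0^2-|f_1|^2=(X-x_*)\big(M-1-X+2mqs-m^2(1-X)\big).
\]

\paragraph{Case I: $x\ge-x_*$.} Take $m=(1+x)/s$. Then $f_0=m(1-bq)>0$, and
\[
f_0^2-|f_1|^2=\begin{cases}(x-x_*)M&q=1,\\(x+x_*)\Big(\dfrac4{1-x}-M\Big)&q=-1.\end{cases}
\]
Both expressions are nonnegative by \eqref{e:M}.

\paragraph{Case II: $0\le x<-x_*$.} Take $m=x/(1+s)$. Then $f_0=1-mbq>0$, and
\[
f_0^2-|f_1|^2=(qx-x_*)\Big(M-\frac2{1+s}\Big).
\]
This is positive by \eqref{e:M}, because $s>s_*$. In both cases $0\le m\le2/s$, which completes the proof.

\end{document}
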